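# THE EVALUATION COMPLEXITY OF GENERALIZED ABSOLUTE VALUE EQUATIONS WITH NONLINEAR TERM AND FEW SMALL SINGULAR VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the evaluations of an $L$-Lipschitz black-box term $f$ needed to solve $Ax-B|x|+f(x)=b$, where $A,B,b$ are known and $\|A^{-1}\|(\|B\|+L)<1$. Suppose that each linear piece $A-BS$, with $S$ a signature matrix, has at most $k$ singular values below $(1+1/\kappa)L$. The equation of any single piece can be solved to scaled residual $\varepsilon$ with $O((\kappa+k\ln k)\ln(1/\varepsilon))$ evaluations. We prove that the absolute value turns this sum into a product. In every dimension, $O(k(\kappa+\ln k)\ln(1/\varepsilon))$ evaluations suffice. For large $k$, $\kappa\geqslant C\ln^2k$ and $\varepsilon\leqslant(k\kappa)^{-2}$, we construct matrices $A,B$ of large dimension for which every method, even a randomized one, needs $\Omega(k\kappa\ln(1/\varepsilon)/\ln^4k)$ evaluations.

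**Keywords** Generalized absolute value equation with nonlinear term, evaluation complexity, lower bound, singular values, matrix splitting.

**MSC(2010)** 65H10, 65Y20, 90C30.

## 1. Introduction

Our subject is the generalized absolute value equation with nonlinear term (NGAVE)
$$Ax-B|x|+f(x)=b, \tag{1.1}$$
where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $f$ is $L$-Lipschitz with $L>0$. Ma, Wu and Xie [13] proved that it has a unique solution $x^*$ when
$$\|A^{-1}\|(\|B\|+L)<1. \tag{1.2}$$
For a splitting $A=M-N$ they proposed the iteration
$$\begin{cases}x^{(t+1)}=(M+\Omega)^{-1}\big((N+\Omega)x^{(t)}+B|x^{(t)}|-y^{(t)}+b\big),\\ y^{(t+1)}=\big(f(x^{(t+1)})+\alpha y^{(t)}\big)/(\alpha+1),\end{cases} \tag{1.3}$$
and proved convergence under a condition that implies (1.2). Each step evaluates $f$ once, and the guaranteed convergence factor tends to one as (1.2) becomes tight. We ask how far any method can improve on this.

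**The model.** A method knows $A,B,b,L$ and a number $R\geqslant\|x^*\|$. It may evaluate $f$ at arbitrary points, and all other computation is free. It must return an *$\varepsilon$-solution*, that is, a point $x$ with
$$\|Ax-B|x|+f(x)-b\|\leqslant\varepsilon LR.$$

If only a contraction factor is known, Picard iteration is essentially optimal in high dimension [15]. Cutting-plane methods need $O(n\ln(1/\varepsilon))$ evaluations however close that factor is to one [9]. At high accuracy this is optimal up to a factor $\ln n$ [6].

Between these two bounds lies the case of a few bad directions. On the orthant with signature matrix $S$, equation (1.1) becomes
$$(A-BS)x+f(x)=b. \tag{1.4}$$
By (1.2), all singular values of $A-BS$ exceed $L$, and those close to $L$ cause slow convergence. For an integer $k\geqslant1$ and a real number $\kappa\geqslant1$, we assume that
$$\text{every }A-BS\text{ has at most }k\text{ singular values below }(1+1/\kappa)L. \tag{1.5}$$

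For linear systems, $k$ outlying singular values have an additive cost [2], and a matching lower bound is known for large outliers [5]. The recursive projection method [17] removes a few slow directions from a nonlinear iteration near its solution. For convex-concave problems with a fixed low-dimensional block, see [7]. Under (1.5), however, the slow subspace changes from orthant to orthant, and these results do not apply.

We prove the following under (1.2) and (1.5).

(1) In every dimension, an $\varepsilon$-solution can be found with $Ck(\kappa+\ln k)\ln(1/\varepsilon)$ evaluations (Theorem 3.1). The bound does not depend on how tight (1.2) is. For any one of the equations (1.4), $C(\kappa+k\ln k)\ln(1/\varepsilon)$ evaluations suffice (Corollary 3.1).

(2) If $k\geqslant C$, $\kappa\geqslant C\ln^2k$ and $\varepsilon\leqslant(k\kappa)^{-2}$, there are matrices $A,B$ for which every method needs $k\kappa\ln(1/\varepsilon)/(C\ln^4k)$ evaluations (Theorem 5.1). This covers (1.3) for all choices of $M,\Omega,\alpha$.

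In the range of (2), the worst-case complexity is thus determined up to a factor $O(\ln^4k)$. If also $\kappa\geqslant k\ln k$, an NGAVE can be harder than *each* of its $2^n$ linear pieces by a factor of order $k/\ln^4k$. This happens even though the method knows all the pieces and their slow subspaces in advance. To our knowledge, no bounds of this kind were available for (1.1).

Section 2 derives a variance inequality from (1.5), and Section 3 turns it into a method. Section 4 contains the main construction, which gives the lower bound in Section 5. Section 6 concludes.

We end this section with notation. Norms are 2-norms, and $\|\cdot\|_F$ is the Frobenius norm. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. The letter $C$ denotes positive absolute constants, and $0<\varepsilon\leqslant1/2$. A compactly supported distribution $\pi$ has mean $\bar x_\pi$ and covariance $\Sigma_\pi$. We put $F(x)=Ax-B|x|$. The letters $M,N,\alpha$ of (1.3) are reused below with new meanings.

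## 2. A variance inequality for the absolute value part

In Sections 2 and 3 we assume (1.2) and (1.5), and rescale so that $L=R=1$. Then $F$ is bijective by the contraction principle. Its inverse $G$ is nonexpansive and piecewise linear, with pieces $(A-BS)^{-1}$.

**Definition 2.1.** The *gap* of a distribution $\pi$ is
$$g(\pi)=\tfrac12\mathbb E\big(\|F(x)-F(x')\|^2-\|x-x'\|^2\big),$$
where $x,x'$ are independent with law $\pi$.

The integrand is nonnegative, so $\pi\leqslant\lambda\pi'$ implies $g(\pi)\leqslant\lambda^2g(\pi')$. For all $u,z\in\mathbb R^n$,
$$\mathbb E_\pi\big(\|F(x)-u\|^2-\|x-z\|^2\big)=g(\pi)+\|\mathbb E_\pi F-u\|^2-\|\bar x_\pi-z\|^2. \tag{2.1}$$

Put $K=48^2k$. For $M\succeq0$, let $\tau(M)$ be the sum of the eigenvalues of $M$ other than the $K/8$ largest. It is the minimum of $\operatorname{tr}\Pi M$ over orthogonal projections $\Pi$ of corank at most $K/8$. Hence it is concave and monotone.

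**Lemma 2.1.** *Let $W\succeq sI$ with $s>0$, and let $\pi$ be supported in an ellipsoid $\{x:\|W^{-1/2}(x-z)\|^2\leqslant K\}$. If $\tau(W^{-1/2}\Sigma_\pi W^{-1/2})\geqslant K/4$, then $g(\pi)\geqslant s/(1600\kappa)$.*

**Proof.** Draw $x_i,x_i'$, $1\leqslant i\leqslant K$, independently from $\pi$. For $\xi\in[-\frac12,\frac12]^K$, set
$$\mu_\xi=\frac1{2K}\sum_i\big((1+\xi_i)\delta_{x_i}+(1-\xi_i)\delta_{x_i'}\big).$$
The means of $x$ and $F(x)$ under $\mu_\xi$ have the form $x_0+X\xi$ and $y_0+Y\xi$. The columns of $X$ are $X_i=(x_i-x_i')/(2K)$. Let $p=G(y_0+Y\xi)-x_0$.

The function $x\mapsto\|F(x)-y_0-Y\xi\|^2-\|x-x_0-p\|^2$ is nonnegative, and $\mu_0\leqslant2\mu_\xi\leqslant3\mu_0$. Applying (2.1) to both measures gives
$$g(\mu_0)+\|Y\xi\|^2-\|p\|^2\leqslant2g(\mu_\xi)-2\|p-X\xi\|^2\leqslant\tfrac92g(\mu_0)-\|p-X\xi\|^2.$$
Thus
$$\|Y\xi\|^2-2\langle p,X\xi\rangle+\|X\xi\|^2\leqslant\tfrac72g(\mu_0).$$

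Take $\xi$ uniform in the cube, and put $\theta_i=(\frac14-\xi_i^2)/2$. Then $0\leqslant\theta_i\leqslant\frac18$ and $\mathbb E\theta_i=\frac1{12}$. Integration by parts gives $\mathbb E\,\xi_i\varphi=\mathbb E\,\theta_i\partial_i\varphi$ for Lipschitz $\varphi$. Almost everywhere we have $\partial_ip=HY_i$ for all $i$, where $H=H(\xi)$ is one of the matrices $(A-BS)^{-1}$. Hence
$$\mathbb E_\xi\sum_i\theta_i\big(\|Y_i\|^2-2\langle HY_i,X_i\rangle+\|X_i\|^2\big)\leqslant\tfrac72g(\mu_0). \tag{2.2}$$
By (1.5), the bracket is at least
$$\|X_i\|^2-\|H^TX_i\|^2\geqslant\operatorname{dist}(X_i,V)^2/(2\kappa),$$
where $V$ is spanned by the $k$ leading left singular vectors of $H$.

Let $\Pi$ be the projection that removes the $K/8$ leading eigenvectors of $W^{-1/2}\Sigma_\pi W^{-1/2}$. This matrix has trace at most $K$, so its remaining eigenvalues are at most 8. The vectors $w_i=\Pi W^{-1/2}(x_i-x_i')$ therefore satisfy
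$$\|w_i\|^2\leqslant4K,\qquad K/2\leqslant\mathbb E\|w_i\|^2\leqslant2K,\qquad \mathbb E\,w_iw_i^T\preceq16I.$$
For $\Theta=\sum_i\theta_iw_iw_i^T$, it follows that
$$\mathbb E\operatorname{tr}\Theta\geqslant K^2/24,\qquad \mathbb E\|\Theta\|_F^2\leqslant(8K^3+32K^3)/64\leqslant K^3.$$
Since $\|\Pi W^{-1/2}\|\leqslant s^{-1/2}$, every $V$ of dimension at most $k$ satisfies
$$\sum_i\theta_i\operatorname{dist}(X_i,V)^2\geqslant\frac s{4K^2}\big(\operatorname{tr}\Theta-\sqrt k\,\|\Theta\|_F\big).$$
The right side has expectation at least $s/192$. As $\mathbb Eg(\mu_0)\leqslant g(\pi)$, inequality (2.2) yields $\frac72g(\pi)\geqslant s/(384\kappa)$. □

## 3. Solving the equation with few evaluations

The method keeps a compact set $P$ of possible solutions. We measure its size by
$$\Psi(P)=\max_{\pi\text{ on }P}\psi(\Sigma_\pi),\qquad\psi(\Sigma)=\min_{s\geqslant\varepsilon^2}\big(\ln\det(I+\Sigma/s)+K\ln s\big).$$
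For nonempty $P$ in the unit ball, $2K\ln\varepsilon\leqslant\Psi(P)\leqslant1$. The next lemma is a variant of the Kiefer–Wolfowitz optimality condition [10].

**Lemma 3.1.** *Let $\pi$ and $s$ attain $\Psi(P)$. Put $W=\Sigma_\pi+sI$, $M=I-sW^{-1}$ and $\tilde x=W^{-1/2}(x-\bar x_\pi)$. Then $\operatorname{tr}M\leqslant K$, with equality if $s>\varepsilon^2$. Moreover, $\|\tilde x\|^2\leqslant\operatorname{tr}M$ for all $x\in P$.*

**Proof.** The expression minimized in $\psi$ is convex in $\ln s$, with derivative $K-\operatorname{tr}M$. This proves the first claim. Its minimizer is unique, so by Danskin's theorem [4] the derivative of $\psi$ at $\Sigma_\pi$ is $\operatorname{tr}(W^{-1}\,\cdot\,)$. The derivative of $\psi(\Sigma_{(1-t)\pi+t\delta_x})$ at $t=0$ is therefore $\|\tilde x\|^2-\operatorname{tr}M$. It cannot be positive. □

**Algorithm 3.1.** (A Gaussian centre-of-gravity method)

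**Step 1.** Let $P$ be the closed unit ball. Set $T=\lceil C_0K(\kappa+\ln K)\rceil$, where $C_0$ is a large absolute constant.

**Step 2.** Start a round by computing $\pi,s,W$ as in Lemma 3.1. Set $\gamma=\sqrt{s/\kappa}/40$, $\sigma=\gamma/(3\sqrt s)$ and $Z_0=\mathbb R^n$. Let $\nu$ be the Gaussian law with mean $\bar x_\pi$ and covariance $\sigma^2W$. In this round, call a distribution $\mu$ *admissible* if $s=\varepsilon^2$ or $\tau(W^{-1/2}\Sigma_\mu W^{-1/2})\geqslant K/4$.

**Step 3.** For $t=1,\dots,T$, do the following.

(a) Let $x^{(t)}$ be the mean of $\nu$ conditioned on $Z_{t-1}$, and evaluate $u=b-f(x^{(t)})$. If $\|G(u)-x^{(t)}\|\leqslant\varepsilon$, return $G(u)$.

(b) Replace $P$ by $\{x\in P:\|F(x)-u\|\leqslant\|x-x^{(t)}\|\}$.

(c) Choose a unit vector $n_t$ such that $\langle n_t,\bar x_\mu-x^{(t)}\rangle\geqslant\gamma$ for every admissible $\mu$ on $P$. Set $Z_t=Z_{t-1}\cap\{x:\langle n_t,x-x^{(t)}\rangle\geqslant0\}$.

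**Step 4.** Go to Step 2.

The use of a log-concave prior together with a margin follows the analysis of the Bayes point in [8]. We need two published facts.

**Lemma 3.2.** *(1) [12] Under a log-concave density, a half-space whose boundary contains the mean has probability between $1/e$ and $1-1/e$.*

*(2) [18] If $\zeta_1,\dots,\zeta_T$ are centred and jointly Gaussian, then $\Pr(|\zeta_t|\leqslant m_t\text{ for all }t)\geqslant\prod_t\Pr(|\zeta_t|\leqslant m_t)$.*

**Theorem 3.1.** *Under (1.2) and (1.5), Algorithm 3.1 returns an $\varepsilon$-solution after at most $Ck(\kappa+\ln k)\ln(1/\varepsilon)$ evaluations.*

**Proof.** The set $P$ always contains $x^*$. The residual of a returned point is $\|f(G(u))-f(x^{(t)})\|\leqslant\varepsilon$.

*Step 3(c) is possible.* The covariance is concave in $\mu$, so the means of the admissible distributions on $P$ form a convex set. It suffices to show that each such mean has distance at least $\gamma$ from $x^{(t)}$.

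If $s>\varepsilon^2$, then Step 3(b), identity (2.1) and Lemma 2.1 give
$$\|\bar x_\mu-x^{(t)}\|^2\geqslant g(\mu)\geqslant\gamma^2.$$
If $s=\varepsilon^2$, we use that $\|x-G(u)\|\leqslant\|x-x^{(t)}\|$ on $P$. Averaging the squares gives $\|\bar x_\mu-G(u)\|\leqslant\|\bar x_\mu-x^{(t)}\|$. Since the stopping test failed, $\|\bar x_\mu-x^{(t)}\|>\varepsilon/2\geqslant\gamma$.

*Each completed round lowers $\Psi(P)$ by at least $\delta=K/8$.* Suppose instead that some $\pi'$ on the final set $P$ has $\psi(\Sigma_{\pi'})\geqslant\psi(\Sigma_\pi)-\delta$. Put
$$M'=W^{-1/2}\Sigma_{\pi'}W^{-1/2},\qquad\Lambda=I-M+M',\qquad z=W^{-1/2}(\bar x_{\pi'}-\bar x_\pi).$$
Using the old value of $s$ in $\psi(\Sigma_{\pi'})$, and then Lemma 3.1, we obtain
$$\ln\det\Lambda\geqslant-\delta,\qquad\operatorname{tr}M'+\|z\|^2\leqslant\operatorname{tr}M\leqslant K. \tag{3.1}$$

If $s>\varepsilon^2$, let $\Pi$ project onto the $K/8$ leading eigenvectors of $M'$. Apply $\ln\det(D\Lambda)\leqslant\operatorname{tr}(D\Lambda)-n$ with $D=I-\Pi/2$. Since $\Lambda\succeq M'$ and $\operatorname{tr}M=K$,
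$$\operatorname{tr}M'-\tfrac12\operatorname{tr}\Pi M'\geqslant K-\delta-\tfrac K8\ln2.$$
Together with $\operatorname{tr}M'\leqslant K$, this gives $\tau(M')\geqslant K/2$.

For $\|\xi\|\leqslant1$, multiply $\pi'$ by the density $1+\langle\xi,\tilde x-z\rangle/(4\sqrt K)$, which is at least $\frac12$. The new covariance dominates $\Sigma_{\pi'}/2$, so the new distribution is admissible. Its mean is $\bar x_{\pi'}+W^{1/2}M'\xi/(4\sqrt K)$. With $q_t=W^{1/2}n_t$, Step 3(c) therefore gives
$$\langle n_t,\bar x_{\pi'}-x^{(t)}\rangle\geqslant m_t:=\gamma+\|M'q_t\|/(4\sqrt K).$$

Let $\mathcal K=\{\zeta:\sigma|\langle q_t,\zeta\rangle|\leqslant m_t\text{ for all }t\}$, and let $\nu_0$ be the standard Gaussian law. Then $\bar x_{\pi'}+\sigma W^{1/2}\mathcal K\subset Z_T$. Since $\mathcal K$ is symmetric,
$$\nu(Z_T)\geqslant\nu_0(z/\sigma+\mathcal K)\geqslant e^{-K/(2\sigma^2)}\nu_0(\mathcal K). \tag{3.2}$$

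Let $E=I-M+M'/\sqrt K$, and obtain $E_1$ from $E$ by lowering to one every eigenvalue above one. We have $\|(I-M)q_t\|\leqslant\sqrt s$ and $3\sigma\leqslant\frac14$, so $3\sigma\|E_1q_t\|\leqslant m_t$. By Lemma 3.2(2), the centred Gaussian law with covariance $E_1^2$ gives $\mathcal K$ probability at least $0.99^T$. Its density is at most $(\det E_1)^{-1}$ times that of $\nu_0$. Thus
$$\nu_0(\mathcal K)\geqslant0.99^T\det E_1.$$

The function $\varphi(t)=\ln\det(I-M+2^tM')$ is convex. By (3.1), $\varphi(0)\geqslant-\delta$ and $\varphi(1)\leqslant\operatorname{tr}(2M'-M)\leqslant K$. Hence
$$\ln\det E\geqslant-\delta-(K+\delta)\log_2\sqrt K.$$
Also $E-I\preceq M'/\sqrt K$, so $\ln\det E_1\geqslant\ln\det E-\sqrt K$.

On the other hand, $\nu(Z_T)\leqslant(1-1/e)^T$ by Lemma 3.2(1). Comparing this with (3.2), we get
$$T\leqslant CK(s/\gamma^2+\ln K). \tag{3.3}$$
This is false when $C_0$ is large, which proves the claimed decrease. There are therefore at most $2+(1+2K\ln(1/\varepsilon))/\delta\leqslant C\ln(1/\varepsilon)$ rounds. □

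**Corollary 3.1.** *If in addition $B=0$, then $C(\kappa+k\ln k)\ln(1/\varepsilon)$ evaluations suffice. In particular, this bound applies to each equation (1.4), with $R$ a bound on its solution.*

**Proof.** Now the slow subspace is fixed. In the setting of Lemma 2.1,
$$g(\pi)=\operatorname{tr}\big((A^TA-I)\Sigma_\pi\big)\geqslant\frac{2s}\kappa\,\tau(W^{-1/2}\Sigma_\pi W^{-1/2})\geqslant\frac{sK}{2\kappa}.$$
The preceding proof therefore works with $\gamma^2=\frac s{16}\min\{1,K/\kappa\}$. By (3.3), we may take $T=\lceil C(\kappa+K\ln K)\rceil$. □

## 4. Absolute value networks with few slow directions

We construct a piecewise linear map that almost preserves the distances between the leaves of a tree, although each of its pieces contracts all but a few directions. The difficulty is that (1.5) concerns all signature matrices. This includes those that do not occur near the leaves.

**Definition 4.1.** A *network* is a system
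$$(z,\hat y)=U(|z|,y)+u_0,\qquad\|U\|\leqslant1,$$
such that $I-U_{11}S$ is invertible for every signature matrix $S$. Here $U_{11}$ is the block of $U$ leading from $|z|$ to $z$. The network *sends* $y$ to $\hat y$ if the system holds for some $z$.

For each $S$, the system $(\zeta,\hat d)=U(S\zeta,d)$ defines a linear map $d\mapsto\hat d$, called a *piece*. Its *loss* is the form $Q_S(d)=\|d\|^2-\|\hat d\|^2\geqslant0$.

Such systems are closely related to Lipschitz-bounded equilibrium networks [16]. Compositions and direct sums of networks are networks, because the new block $U_{11}$ is block triangular. Under these operations the losses add, each evaluated at its own input. Multiplying $u_0$ by a positive number rescales inputs and outputs and preserves the pieces.

Consequently, networks $\Gamma_i$ with a common input space can be *stacked* with weights $p_i>0$ of sum one. The stack sends $y$ to $(\sqrt{p_i}\,\Gamma_i(y))_i$, and its losses are the weighted averages of theirs.

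The following lemma uses the lurking isometry argument of interpolation theory [1]. For a vector $c$ and a function $\omega$ on the same index set, write $\omega[c]=\sum_ic_i\omega(i)$ and $c(E)=\sum_{i\in E}c_i$.

**Lemma 4.1.** *Let points $y^i,\hat y^i$ be indexed by a finite set. Take a finite list of pairs $(\alpha,\beta)$ of nonnegative functions on this set, with $\alpha\beta=0$. Suppose that for $i\ne i'$,*
$$\sum_{(\alpha,\beta)}\big(\alpha(i)\beta(i')+\alpha(i')\beta(i)\big)<\|y^i-y^{i'}\|^2-\|\hat y^i-\hat y^{i'}\|^2. \tag{4.1}$$
*Then some network sends every $y^i$ to $\hat y^i$ and has the following property. Each $S$ selects one function $\omega$ from each pair and determines a linear map $d\mapsto c$, with $\sum_ic_i=0$, such that*
$$Q_S(d)\geqslant\Big\|d-\sum_ic_iy^i\Big\|^2+\sum_{\omega\text{ selected}}\omega[c]^2. \tag{4.2}$$

**Proof.** For each $\{i,i'\}$, append a pair $(t1_{\{i\}},t1_{\{i'\}})$, with $t>0$ chosen to make (4.1) an equality. Let $z^i$ have one coordinate $(\alpha(i)-\beta(i))/2$ for each pair. The corresponding coordinate of $|z^i|$ is $(\alpha(i)+\beta(i))/2$.

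Equality in (4.1) says that the points $(|z^i|,y^i)$ and the points $(z^i,\hat y^i)$ have the same mutual distances. Hence there is a linear isometry
$$\sum_ic_i(|z^i|,y^i)\mapsto\sum_ic_i(z^i,\hat y^i),\qquad\sum_ic_i=0.$$
Extend it by zero on the orthogonal complement of its domain to obtain $U$. Choose $u_0$ so that one $y^i$, and hence every $y^i$, is sent to $\hat y^i$.

Suppose that $(\zeta,\hat d)=U(S\zeta,d)$. Let $c$ represent the projection of $(S\zeta,d)$ onto the domain of the isometry, with the representation chosen linearly. Then $\zeta=\sum_ic_iz^i$, and Pythagoras' theorem gives
$$\|d\|^2-\|\hat d\|^2=\Big\|d-\sum_ic_iy^i\Big\|^2+\Big\|S\zeta-\sum_ic_i|z^i|\Big\|^2.$$
Each coordinate of the last vector is $-\beta[c]$ or $-\alpha[c]$, according to the sign in $S$. This proves (4.2).

If $d=0$, every selected term vanishes. The appended pairs then allow at most one nonzero $c_i$. Hence $c=0$ and $\zeta=0$, so $I-U_{11}S$ is invertible. □

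With the empty list, the lemma shows that networks realize all strictly distance-decreasing maps of finite sets.

**The tree.** Let $r=2^p\geqslant4$, let $m=rm_0$ be a multiple of $r$, and let $H\geqslant2m$ be a multiple of $m$. Take a rooted tree of depth $H$. Nodes of depth less than $H-m$ have $D\geqslant2$ children, and all other non-leaf nodes have one child. Use the non-root nodes as coordinates. For a leaf $a$ with path $a_1,\dots,a_H$, put
$$v_a=\sum_{t=1}^H2^{-t/m}e_{a_t}.$$
Then $v_a\geqslant0$ and $\|v_a\|^2<m$.

Group the depths into consecutive *blocks* of length $m_0$, and the blocks into consecutive *windows* of $r$ blocks. Write $d_l$ for the part of a vector $d$ in block $l$. The number $w_l=\|(v_a)_l\|^2$ does not depend on $a$. It decreases in $l$, and $w_{l+r}=w_l/4$. With $W_j=w_{jr}$, we have $W_j\leqslant w_l\leqslant4W_j$ in window $j$.

Fix a colouring of the nodes with $r$ colours. For $\ell\in\{1,2,4,\dots,r\}$, a *class of stride $\ell$* is a residue class of blocks modulo $\ell$. Call a block of a class *last* if no later block of that class lies in the same window.

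For a block $l$ of the class, define the *label* $\sigma_l(a)$ as follows. Take the blocks $l'\leqslant l$ of the same class and window, and list the colour of the first node of $a$ in each of them. The first node of $a$ in block $l$ determines this label. Labels that occur serve as coordinates, with a separate set for each $l$.

**Lemma 4.2.** *For each colouring and each class of stride $\ell$, there is a network that sends $((v_a)_l)_l$ to*
$$\big((1-1/r)\,\vartheta_l\sqrt{w_l}\,e_{\sigma_l(a)}\big)_l$$
*for all leaves $a$. Here $l$ runs over the class, $\vartheta_l=\sqrt{1-1/\ell}$ for last blocks, and $\vartheta_l=1$ otherwise.*

*For every $S$ there are matrices $P_l$, zero for last blocks and of norm at most $\sqrt{w_l/w_{l+\ell}}$ otherwise, such that*
$$\sum_l\|d_l-P_ld_{l+\ell}\|^2\leqslant CQ_S(d) \tag{4.3}$$
*on a subspace of codimension at most $13r\ln r$.*

**Proof.** We compose two networks.

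*The first network.* In each block, the map $(v_a)_l\mapsto(1-1/r)\sqrt{w_l}\,e_{\sigma_l(a)}$ strictly decreases distances, because vectors with different labels have disjoint supports. Realize these maps by Lemma 4.1 and take their direct sum. A piece has the form $g_l=K_ld_l$ with $\|K_l\|\leqslant1$, and
$$\|d_l-K_l^Tg_l\|^2\leqslant\|d_l\|^2-\|g_l\|^2. \tag{4.4}$$

*The second network.* Index the points $y^i=(\sqrt{w_l}\,e_{\sigma_l})_l$ by the label sequences $i$ that occur, and put $\hat y^i_l=\vartheta_ly^i_l$. The common factor $1-1/r$ is restored by rescaling.

The last label in window $j$ partitions the indices into at most $r^{r/\ell}$ *cells*. Give each such cell $E$ the weight $\Delta_E=W_j/(6\ell)$. Cells of different windows are regarded as different.

For every two cells, named $E,E'$ so that the window of $E$ is not later than that of $E'$, use the two pairs
$$\big(\sqrt{\Delta_E}\,1_E,\ \sqrt{\Delta_{E'}}\,1_{E'\setminus E}\big),\qquad\big(\sqrt{\Delta_E}\,1_{E^c},\ \sqrt{\Delta_{E'}}\,1_{E'\cap E}\big).$$
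Suppose that $i,i'$ first differ in window $j_0$. These pairs contribute to the left side of (4.1) only if $E$ separates $i$ from $i'$. They then contribute $\sqrt{\Delta_E\Delta_{E'}}\,(1_{E'}(i)+1_{E'}(i'))$. At most two cells in each window $j\geqslant j_0$ separate $i$ from $i'$. So the left side is at most
$$\sum_{j\geqslant j_0}2\sum_{j'\geqslant j}2\cdot2^{j-j'}\frac{W_j}{6\ell}\leqslant\frac{16W_{j_0}}{9\ell}.$$
The right side is at least $2W_{j_0}/\ell$, so Lemma 4.1 applies.

*A tournament between cells.* Fix a piece of the second network. Denote its loss at $g$ by $Q'$, and let $c$ be the vector from (4.2). Note that $c(E^c)=-c(E)$.

If a first function is selected in either of the two pairs, then (4.2) contains the term $\Delta_Ec(E)^2$, and we say that $E$ loses to $E'$. Otherwise it contains terms of sum at least $\frac12\Delta_{E'}c(E')^2$, and we say that $E'$ loses to $E$.

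Order all cells as $E_1,E_2,\dots$ by increasing number of defeats. The first $i$ cells play $\binom i2$ games among themselves, so $E_i$ loses at least $(i-1)/2$ times. Put $\nu(E_i)=1/i$, and impose the linear condition $c(E_1)=0$. Then
$$\sum_j\ \sum_{E\text{ in window }j}W_j\,\frac{c(E)^2}{\nu(E)}\leqslant48\ell\,Q'. \tag{4.5}$$

*Heavy paths.* The labels of a window form a forest under extension of lists, and its leaves are the cells. Extend $\nu$ and $c$ additively to labels and to sets of cells of that window.

As in the heavy-path decomposition [19], give each non-leaf label $\sigma$ a child $\sigma^+$ of largest $\nu$-mass. Let $Z_\sigma$ be the set of cells below $\sigma$ but not below $\sigma^+$. For a leaf put $Z_\sigma=\{\sigma\}$. Call $\sigma$ *exceptional* if $\nu(Z_\sigma)>1/\ell$, and impose $c(Z_\sigma)=0$ for every exceptional $\sigma$.

To count these conditions, consider a window of total mass $\nu_j$, and call a label *big* if its mass exceeds $1/\ell$. The big labels form a forest with at most $\ell\nu_j$ leaves. So at most $\ell\nu_j$ labels have two or more big children.

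The remaining exceptional labels have disjoint sets $Z_\sigma$. Indeed, if two such sets met, the lower label would lie at or below a child of the upper label $\sigma$ other than $\sigma^+$. That child and $\sigma^+$ would both be big. Hence the window has at most $2\ell\nu_j$ exceptional labels, and none if $\nu_j\leqslant1/\ell$.

Let $\mu$ be the total mass of the windows with $\nu_j>1/\ell$. If $\mu>0$, these windows contain at most $\ell\mu\,r^{r/\ell}$ cells. Summing the harmonic series gives
$$\mu\leqslant1+\ln\mu+(1+r/\ell)\ln r,$$
and so $\mu\leqslant6(r/\ell)\ln r$. In total we have imposed at most $1+2\ell\mu\leqslant13r\ln r$ linear conditions.

Now fix a cell $E$. List from below the labels $\sigma_0=E,\sigma_1,\dots$ whose sets $Z$ contain $E$. By the choice of the heaviest children,
$$\nu(\sigma_{i+1})\geqslant2\nu(\sigma_i),\qquad\nu(Z_{\sigma_{i+1}})\geqslant\nu(\sigma_i)\geqslant\nu(Z_{\sigma_i}).$$
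The masses $\nu(Z_{\sigma_i})$ of the non-exceptional ones therefore sum to at most $3/\ell$. By the Cauchy–Schwarz inequality, in each window,
$$\sum_\sigma c(Z_\sigma)^2\leqslant\frac3\ell\sum_E\frac{c(E)^2}{\nu(E)}. \tag{4.6}$$

*Conclusion.* Define $(\tilde P_lg_{l+\ell})_\sigma=\sqrt{w_l/w_{l+\ell}}\,(g_{l+\ell})_{\sigma^+}$, and $\tilde P_l=0$ for last blocks. The vector $\hat g=\sum_ic_iy^i$ has coordinates $\sqrt{w_l}\,c(\sigma)$. Hence $\hat g_l-\tilde P_l\hat g_{l+\ell}$ has coordinates $\sqrt{w_l}\,c(Z_\sigma)$. By (4.5) and (4.6),
$$\sum_l\|\hat g_l-\tilde P_l\hat g_{l+\ell}\|^2\leqslant576\,Q'.$$
Since $\|g-\hat g\|^2\leqslant Q'$ and $\|\tilde P_l\|\leqslant2$, the same bound holds for $g$ with a larger absolute constant.

Finally, take $P_l=K_l^T\tilde P_lK_{l+\ell}$. Then
$$d_l-P_ld_{l+\ell}=(d_l-K_l^Tg_l)+K_l^T(g_l-\tilde P_lg_{l+\ell}),$$
and (4.3) follows from (4.4). □

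**Proposition 4.1.** *There is an absolute constant $C_1\geqslant1$ such that, for all $r,m_0,H,D$ as above, some network $\Phi$ has the following properties.*

*(1) For all leaves, $\|\Phi(v_a)-\Phi(v_{a'})\|^2\geqslant(1-C_1/r)\|v_a-v_{a'}\|^2$.*

*(2) Every loss of $\Phi$ is at least $\|d\|^2/(C_1p^2)$ on a subspace of codimension at most $C_1rp^2$.*

**Proof.** For each colouring and each stride $\ell$, take the direct sum of the networks of Lemma 4.2 over the $\ell$ classes. Let $\Phi$ be the stack of these sums, with equal weights over all colourings and all $p+1$ strides.

(1) Suppose that $a,a'$ first differ in block $l_0$. This block is not in the final window, so
$$w:=\sum_{l>l_0}w_l\geqslant rw_{l_0}/4.$$
For each $l>l_0$, the labels of $a$ and $a'$ differ for at least a fraction $1-1/r$ of the colourings. Each window has $\ell$ last blocks, so $\sum_{l>l_0}(1-\vartheta_l^2)w_l\leqslant\frac73w_{l_0}$. The squared output distance is therefore at least $2(1-1/r)^3(w-\frac73w_{l_0})$. The squared input distance is at most $2(w+w_{l_0})$. This proves (1).

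(2) Fix $S$, a colouring, and an offset $i\in\{1,\dots,r\}$. Let $Q_{\ell,i}$ be the loss for the class of stride $\ell$ containing $i$. Restrict $d$ to the intersection of the $p+1$ corresponding subspaces from Lemma 4.2.

For a block $l$, let $\ell(l)$ be the largest divisor of $r$ that divides $l-i$. Take $P_l$ from the class of stride $\ell(l)$ containing $i$, and put $\rho_l=d_l-P_ld_{l+\ell(l)}$.

Follow the chain $l\to l+\ell(l)\to\cdots$ until a last block is reached. The strides strictly increase, and every block is last for stride $r$. So the chain has at most $p+1$ members and stays in one window. All products of the matrices along it have norm at most 2. Hence
$$\|d_l\|^2\leqslant4(p+1)\sum_{l'\text{ in the chain}}\|\rho_{l'}\|^2.$$
A block $l'$ lies only on chains that start in $(l'-\ell(l'),l']$. Summing over $l$ and using (4.3) gives
$$\|d\|^2\leqslant C(p+1)\sum_\ell\ell\,Q_{\ell,i}(d).$$

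By the min–max principle, the nonnegative form on the right dominates $I-\Pi$, for an orthogonal projection $\Pi$ of rank at most $13(p+1)r\ln r$.

Now average over offsets and colourings. The average of $\ell Q_{\ell,i}$ over $i$ is the sum of the losses of all classes of stride $\ell$. Therefore the loss $Q_S$ of $\Phi$ satisfies
$$C(p+1)^2Q_S\succeq I-\bar\Pi,\qquad\bar\Pi\succeq0,\qquad\operatorname{tr}\bar\Pi\leqslant Crp^2.$$
At most $2\operatorname{tr}\bar\Pi$ eigenvalues of $\bar\Pi$ exceed $\frac12$. This proves (2). □

## 5. The lower bound

We use Kirszbraun's theorem [11]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. The last step of the proof is a zero-chain argument in the style of [3, 14].

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $k\geqslant C$, $\kappa\geqslant C\ln^2k$ and $\varepsilon\leqslant(k\kappa)^{-2}$. Then there are $n,A,B,b,R$ satisfying (1.2) and (1.5) with $L=1$, and a finite family of 1-Lipschitz terms $f$ whose solutions satisfy $\|x^*\|\leqslant R$, such that any randomized method using at most*
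$$\frac{k\kappa}{C\ln^4k}\ln\frac1\varepsilon$$
*evaluations finds an $\varepsilon$-solution with probability at most $1/4$ for some $f$ in the family.*

**Proof.** *Parameters.* Let $r=2^p$ be the largest power of two with $C_1rp^2\leqslant k$. Put
$$h=\frac{27C_1p^2}\kappa,\qquad\eta=\frac{C_1h}r,\qquad m_0=\Big\lfloor\frac1{12\eta r}\Big\rfloor,\qquad m=rm_0.$$
The assumptions give $r\geqslant4$ and $C_1h\leqslant1/12$. Hence
$$\frac1{24}\leqslant\eta m\leqslant\frac1{12},\qquad\frac{k\kappa}{C\ln^4k}\leqslant m\leqslant\frac{k\kappa}{324}. \tag{5.1}$$
We treat methods that make $N=\lfloor\frac m8\log_2(1/\varepsilon)\rfloor$ evaluations. Take the tree of Section 4 with $H-m>N$, and set $q=2^{-1/(2m)}$. Choose $D\geqslant8$ so large that
$$\frac{Nm}{D(1-q)^2q^{4H}}\leqslant\frac18. \tag{5.2}$$

Stack the identity and $\Phi$ with weights $1-h$ and $h$. This keeps at least a fraction $1-\eta$ of each squared distance between the $v_a$. By Lemma 4.1, we may compose the stack with a network that sends its outputs to $(1-\eta)v_a$.

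The result is a network $(U,u_0)$ that sends $v_a$ to $(1-\eta)v_a$, with some internal vector $z^a$. By Proposition 4.1, each of its losses satisfies
$$Q(g)\geqslant\frac{27}\kappa\|g\|^2\quad\text{on a subspace of codimension at most }k. \tag{5.3}$$

*The matrices.* Let $\beta$ be an integer, sufficiently large in terms of this network. For $x=(z,y_1,\dots,y_\beta)$, define
$$\mathcal Ux=\big(U(z,y_\beta),y_1,\dots,y_{\beta-1}\big),\qquad A=(\beta+1+\eta)I,\qquad B=\beta\,\mathcal U,\qquad b=0.$$
Here $U(z,y_\beta)$ fills the first two positions. Since $\|\mathcal U\|\leqslant1$, condition (1.2) holds.

To check (1.5), let $S=\operatorname{diag}(S_0,S_1,\dots,S_\beta)$ and $d=(\zeta,d_1,\dots,d_\beta)$. Put
$$\rho=d-\mathcal USd,\qquad g=S_\beta d_\beta,\qquad\omega=\|d\|^2-\|\mathcal USd\|^2+\beta\|\rho\|^2.$$
We have $2\langle d,\rho\rangle=\|d\|^2-\|\mathcal USd\|^2+\|\rho\|^2\geqslant0$. Therefore
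$$\|(A-BS)d\|^2=\|(1+\eta)d+\beta\rho\|^2\geqslant\|d\|^2+\beta\omega. \tag{5.4}$$

Let $\zeta^\circ$ be the internal vector of the piece $S_0$ at input $g$. Then $\zeta-\zeta^\circ$ is $(I-U_{11}S_0)^{-1}$ applied to the first component of $\rho$. For large $\beta$, uniformly in $S_0$, it follows that
$$\|\zeta-\zeta^\circ\|^2\leqslant\beta\|\rho\|^2,\qquad\|\zeta\|^2\leqslant\beta(\|g\|^2+\omega).$$
The form $\|\cdot\|^2-\|U\cdot\|^2$ lies between $0$ and $\|\cdot\|^2$. At $(S_0\zeta,g)$ it equals $\|d\|^2-\|\mathcal USd\|^2$, and at $(S_0\zeta^\circ,g)$ it equals $Q_{S_0}(g)$. Hence $Q_{S_0}(g)\leqslant2\omega$.

For $i\geqslant2$, the corresponding component of $\rho$ is $d_i-S_{i-1}d_{i-1}$. So every $d_i$ satisfies $\|d_i\|\leqslant\|g\|+\sqrt\beta\,\|\rho\|$, and
$$\|d\|^2\leqslant3\beta(\|g\|^2+\omega).$$
If $g$ lies in the subspace of (5.3), then $\|g\|^2\leqslant2\kappa\omega/27$. Since $\kappa\geqslant27$, we get $\|d\|^2\leqslant\beta\kappa\omega/3$. By (5.4),
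$$\|(A-BS)d\|^2\geqslant(1+3/\kappa)\|d\|^2\geqslant(1+1/\kappa)^2\|d\|^2$$
on a subspace of codimension at most $k$. This proves (1.5).

*The nonlinear terms.* Define
$$x^a=(z^a,y_1^a,\dots,y_\beta^a),\qquad y_i^a=(1-\eta+i\eta/\beta)v_a.$$
Because $v_a\geqslant0$,
$$F(x^a)=(1+\eta)x^a+\eta(0,v_a,\dots,v_a)+\beta(u_0,0,\dots,0).$$
The vectors $z^a$ do not depend on $\beta$. For large $\beta$, we therefore have $\|x^a\|\leqslant R:=\sqrt{\beta m}$ and
$$(1-\eta)\sqrt\beta\,\|v_a-v_{a'}\|\leqslant\|x^a-x^{a'}\|\leqslant\sqrt\beta\,\|v_a-v_{a'}\|. \tag{5.5}$$

By Kirszbraun's theorem, there are maps $\mathcal E_1,\mathcal E_2$ with
$$\mathcal E_1(x^a)=v_a,\qquad\mathcal E_2(v_a)=F(x^a)\qquad\text{for all }a,$$
and with Lipschitz constants $((1-\eta)\sqrt\beta)^{-1}$ and $(1+2\eta)\sqrt\beta$, respectively. After composing $\mathcal E_1$ with a projection, we may assume $\|\mathcal E_1(x)\|\leqslant\sqrt m$ for all $x$. Put
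$$T_a(y)=q^2e_{a_1}+q\sum_{t=1}^{H-1}\max\{y_{a_t}-(1-q)q^{2t},0\}\,e_{a_{t+1}},\qquad f_a=-\mathcal E_2\circ T_a\circ\mathcal E_1.$$
The map $T_a$ is $q$-Lipschitz and fixes $v_a$. Moreover,
$$q\leqslant1-\frac1{4m}\leqslant1-3\eta\leqslant\frac{1-\eta}{1+2\eta}.$$
So $f_a$ is 1-Lipschitz, and $x^a$ solves (1.1). Since $F$ expands all distances by at least $1+\eta$,
$$\|F(x)+f_a(x)\|\geqslant\eta\|x-x^a\|. \tag{5.6}$$

*One node per evaluation.* Fix the random choices of the method, and draw the leaf $a$ uniformly. In a modified run, answer evaluation number $t$ using only the coordinates $a_1,\dots,a_t$ of the output of $T_a$, and set the others to zero. Query number $t$ then depends only on $a_1,\dots,a_{t-1}$.

Let $y$ be the image of that query under $\mathcal E_1$. The modified answer is correct unless some coordinate of $y$ in the subtree rooted at $a_t$ exceeds $(1-q)q^{2H}$. At most $m/((1-q)^2q^{4H})$ coordinates of $y$ are that large, and $a_t$ is uniform among $D$ children. By (5.2), the true and modified runs agree with probability at least $7/8$.

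The output of the modified run depends only on $a_1,\dots,a_N$. By (5.5), leaves that differ at depth $N+1$ satisfy
$$\|x^a-x^{a'}\|\geqslant\sqrt\beta\,2^{-(N+1)/m}.$$
By (5.1) and the choices of $N$ and $\varepsilon$,
$$\frac{2\varepsilon\sqrt m}\eta\leqslant48m^{3/2}\varepsilon\leqslant\varepsilon^{1/4}<2^{-(N+1)/m}.$$
In view of (5.6), the output can be an $\varepsilon$-solution for at most one value of $a_{N+1}$. The success probability is thus at most $1/8+1/D\leqslant1/4$. Averaging over the random choices of the method, and using (5.1), completes the proof. □

**Remark 5.1.** These equations satisfy the convergence condition of [13, Theorem 4.1] with $M=A$ and $\Omega=0$. The Picard iteration $x^{(t+1)}=F^{-1}(b-f(x^{(t)}))$ has factor at most $1/(1+\eta)$, so it solves them with $O(m\ln(1/\varepsilon))$ evaluations. By the proof above, this is optimal up to a constant. Thus knowing that every piece has only $k$ slow directions saves at most a constant factor on these equations.

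## 6. Conclusions

Under the solvability condition (1.2) and the spectral condition (1.5), the worst-case number of evaluations for the NGAVE is $k\kappa\ln(1/\varepsilon)$, up to a factor $O(\ln^4k)$. This holds for large $k$, $\kappa\geqslant C\ln^2k$ and $\varepsilon\leqslant(k\kappa)^{-2}$. For each linear piece, the corresponding bound is additive in $\kappa$ and $k\ln k$. The singular values of the pieces therefore limit the cost of the equation, but solving it can be much more expensive than solving any piece.

The results count evaluations only. Algorithm 3.1 is not claimed to be efficient in arithmetic operations, and the matrices in Theorem 5.1 have very large dimension. It remains open whether the logarithmic gap can be closed, and whether the separation occurs in dimension polynomial in $k$ and $\kappa$.
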